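\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\ii{{\mathrm i}}
\newcommand\e{{\mathrm e}}
\newcommand\ind{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On Berry--Esseen estimates and expansions of every order for randomized martingales, beyond spherical weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sums of non stationary martingale differences weighted by normalized iid random variables, independent of the martingale. The weights have vanishing first and third moments, and satisfy a moment condition and a weak Cram\'er condition. This covers the uniform distribution on the sphere and also some laws with finite support. We prove expansions of every order for the distribution function of the sum given the weights. The mean of the uniform error, capped at one, is bounded in terms of the quadratic and quartic variations of the martingale only. For the normal approximation, under fourth moment conditions, we obtain the rate $1/n$. This improves a theorem of Dedecker, Merlev\`ede, Peligrad and Vishakha: there is no logarithmic factor, no condition on the conditional moments, and weights with six values suffice. Examples show that the bounds have the right order.
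\end{abstract}

\section{Introduction}

Let $(d_k)_{1\le k\le n}$ be square integrable martingale differences with respect to a filtration $({\mathcal F}_k)_{0\le k\le n}$. Both may depend on $n$. We write $\E_k$ for the conditional expectation given ${\mathcal F}_k$, and we always assume that
\begin{equation}\label{norm}
\sum_{k=1}^n\E(d_k^2)=n\, .
\end{equation}
Let $\xi=(\xi_1,\dots,\xi_n)$ have iid coordinates and be independent of ${\mathcal F}_n$. Set $\theta=\xi/|\xi|$, where $|\cdot|$ is the Euclidean norm ($\theta=0$ if $\xi=0$), and
\[
S_n(\theta)=\sum_{k=1}^n\theta_kd_k\, ,\qquad V_n^2(\theta)=\sum_{k=1}^n\theta_k^2\,\E(d_k^2)\, .
\]
If $\xi_1$ is standard Gaussian, $\theta$ is uniform on $S^{n-1}$, and we speak of \emph{spherical weights}. We write $\PP_{|\theta}$ and $\E_{|\theta}$ for conditioning on $\theta$. With $N_\theta$ distributed as ${\mathcal N}(0,V_n^2(\theta))$ given $\theta$, let
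\[
\kappa_\theta=\sup_{x\in\R}\big|\PP_{|\theta}(S_n(\theta)\le x)-\PP_{|\theta}(N_\theta\le x)\big|\, .
\]

We first recall some results for spherical weights. For independent summands with variance one, Klartag and Sodin \cite{KS} proved that $\E(\kappa_\theta)\le Cn^{-2}\sum_k\E(d_k^4)$. For iid summands with five moments and vanishing third moment, Bobkov \cite{Bo} reached the rate $n^{-3/2}$ with one Edgeworth correction. In the dependent case, Bobkov, Chistyakov and G\"otze \cite{BCG20} obtained the rate $(\log n)/n$ for symmetric isotropic vectors under a second order correlation condition, and Klartag \cite{Kl} recently obtained $1/n$ for isotropic log-concave vectors. Dedecker, Merlev\`ede and Peligrad \cite{DMP} proved the rate $(\log n)^2/n$ for stationary, weakly dependent martingale differences.

The result closest to ours is Theorem 1 of Dedecker, Merlev\`ede, Peligrad and Vishakha \cite{DMPV}. For spherical weights and martingale differences in ${\mathbb L}^4$, it gives
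\begin{equation}\label{old}
\E(\kappa_\theta)\le \frac Cn\Big(1+\gamma_n\log n+\beta_n(\log n)^{3/2}+\alpha_n(\log n)^2+\sigma_4^2(n)\log n\Big)\, ,
\end{equation}
where
\begin{gather*}
\alpha_n=\max_{k\le n}\E(d_k^4)\, ,\qquad \beta_n=\E\Big(\frac1n\sum_{k=1}^n\big(\E_{k-1}(d_k^3)\big)^2\Big)^{1/2},\\
\gamma_n=\sum_{k=1}^n\|\E_{k-1}(d_k^2)-\E(d_k^2)\|_1\, ,\qquad \sigma_4^2(n)=\frac1n{\rm Var}\Big(\sum_{k=1}^nd_k^2\Big)\, .
\end{gather*}
For a stationary sequence with non constant conditional variance, $\gamma_n$ is of order $n$ and \eqref{old} gives no information.

We improve \eqref{old} in three directions. First, its right-hand side is replaced by $C(\alpha_n+\min(\gamma_n,\sigma_4^2(n)))/n$. This follows from an inequality which needs only two moments of the $d_k$'s.

Second, the weights need not be spherical. For the bound just stated it suffices that $\E(\xi_1)=\E(\xi_1^3)=0$, that $\xi_1$ has eight moments, and that a weak Cram\'er condition holds. Klartag and Sodin gave deterministic weights with four values which yield the rate $1/n$ for iid summands. Our result provides random weights with six values which do so for martingales with $\alpha_n$ and $\sigma_4^2(n)$ bounded.

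Third, we go below $1/n$. Let $m\ge4$. If the $d_k$'s are bounded in ${\mathbb L}^m$, if $n^{-1/2}(\sum_kd_k^2-n)$ is bounded in ${\mathbb L}^{m/2}$, and if the weights satisfy the condition $(W_m)$ below, we obtain an expansion with remainder $O(n^{-m/4})$. Expansions for non randomized martingales have been obtained for smooth test functions (Mykland \cite{My}) or under a non degeneracy condition in the sense of Malliavin calculus (Yoshida \cite{Yo}). Ours hold for distribution functions, with no smoothness, mixing or stationarity assumption on the martingale.

The results are stated in Section \ref{SMR}, with lower bounds in Subsection \ref{Scomp}. In Subsection \ref{Sex} we compute the limit of $n\E(\kappa_\theta)$ for the ARCH model of \cite{DMPV}. Section \ref{Sproofs} contains the proofs.

Unless stated otherwise, $A\ll B$ means $A\le CB$, where $C$ depends only on the order $m$ and on the law of $\xi_1$. We write $|x|_4=(\sum_kx_k^4)^{1/4}$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The Hermite polynomials are defined by $\e^{zy-z^2/2}=\sum_{\ell\ge0}H_\ell(y)z^\ell/\ell!$.

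\section{Main results}\label{SMR}

Let $f(v)=\E(\e^{\ii v\xi_1})$. For an integer $m\ge3$, we say that the weights satisfy $(W_m)$ if
\[
\E(\xi_1)=\E(\xi_1^3)=0\, ,\qquad \E(\xi_1^2)=1\, ,\qquad \E(\xi_1^{2m})<\infty\, ,
\]
and
\begin{equation}\label{cramer}
\liminf_{v\to\infty}v^b\big(1-|f(v)|\big)>0\quad\text{for some } 0\le b<\frac4{m-2}\, .
\end{equation}
Condition \eqref{cramer} is a weak Cram\'er condition in the sense of Angst and Poly \cite{AP}. It holds with $b=0$ when the law of $\xi_1$ has an absolutely continuous component. In particular, spherical weights satisfy $(W_m)$ for every $m$.

The martingale enters our bounds through
\[
\rho_n=\frac1n\Big|\sum_{k=1}^nd_k^2-n\Big|+\frac1n\Big(\sum_{k=1}^nd_k^4\Big)^{1/2},\qquad
\delta_n(p,q)=\E\min\big(\rho_n^{p/2},\rho_n^{q/2}\big)\, ,
\]
and $\lambda_n=n^{-1}\max_{k\le n}\E(d_k^2)$. We begin with the normal approximation.

\begin{theorem}\label{T1}
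Let $(d_k)_{1\le k\le n}$ be martingale differences in ${\mathbb L}^2$ satisfying \eqref{norm}, and assume $(W_4)$. Then
\[
\E(\kappa_\theta)\ll\delta_n(2,4)+\sqrt{\lambda_n\,\delta_n(2,4)}\, .
\]
\end{theorem}

\begin{corollary}\label{C2}
Let the assumptions of Theorem \ref{T1} hold. If the $d_k$'s are in ${\mathbb L}^4$, then
\begin{equation}\label{new}
\E(\kappa_\theta)\ll\frac{\alpha_n+\min(\gamma_n,\sigma_4^2(n))}{n}\, .
\end{equation}
If they are in ${\mathbb L}^p$ for some $p\in(2,4]$ and $\max_k\E(d_k^2)\le B$, then
\begin{equation}\label{HB}
\E(\kappa_\theta)\ll\sqrt B\,L_{p,n}\, ,\qquad L_{p,n}=n^{-p/2}\Big(\sum_{k=1}^n\E|d_k|^p+\E\Big|\sum_{k=1}^nd_k^2-n\Big|^{p/2}\Big)\, .
\end{equation}
\end{corollary}

Up to a constant, the bound \eqref{new} is always smaller than \eqref{old} by a factor of at least $\log n$. For independent summands with variance one, \eqref{HB} with $p=4$ gives the inequality of Klartag and Sodin.

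We turn to higher orders. Let $\chi_\ell(\theta)=\E_{|\theta}\big(H_\ell(S_n(\theta)/V_n(\theta))\big)$. For $\ell=3,4,5$, this is the $\ell$-th conditional cumulant of $S_n(\theta)/V_n(\theta)$. Define the Gram--Charlier expansion and its error by
\begin{gather*}
\Phi_{m,\theta}(x)=\Phi(x)-\varphi(x)\sum_{\ell=3}^{m-1}\frac{\chi_\ell(\theta)}{\ell!}H_{\ell-1}(x)\, ,\\
\Delta_m(\theta)=\min\Big(1,\ \sup_{x\in\R}\big|\PP_{|\theta}(S_n(\theta)\le xV_n(\theta))-\Phi_{m,\theta}(x)\big|\Big)\, .
\end{gather*}
If $V_n(\theta)=0$, we set $\chi_\ell(\theta)=0$ and $\Delta_m(\theta)=1$.

\begin{theorem}\label{T3}
Let $m\ge3$ be an integer. Let $(d_k)_{1\le k\le n}$ be martingale differences in ${\mathbb L}^{m-1}$ satisfying \eqref{norm}, and assume $(W_m)$. Then
\begin{equation}\label{exp}
\E(\Delta_m(\theta))\ll\delta_n(m-1,m)\, .
\end{equation}
In particular, for $m\ge4$,
\begin{equation}\label{exprate}
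\E(\Delta_m(\theta))\ll\frac1{n^{m/4}}\bigg(\frac1n\sum_{k=1}^n\E|d_k|^m+\E\Big|\frac{\sum_{k=1}^nd_k^2-n}{\sqrt n}\Big|^{m/2}\bigg)\, .
\end{equation}
\end{theorem}

If the conditional variances are non random, Burkholder's inequality bounds the second term in \eqref{exprate} by a multiple of the first. Note also that, by the triangle inequality,
\begin{equation}\label{tri}
\min\big(1,\|\varphi H_{\ell-1}\|_\infty|\chi_\ell(\theta)|/\ell!\big)\le\Delta_\ell(\theta)+\Delta_{\ell+1}(\theta)\qquad(\ell\ge3)\, .
\end{equation}
So, when the bracket in \eqref{exprate} stays bounded, the term of index $\ell$ in $\Phi_{m,\theta}$ is $O(n^{-\ell/4})$ in probability.

\begin{remark}\label{R4}
Let $D\ge2$ be an integer and let $\xi_1$ be uniform on the $2D$ points $\pm s2^{j/D}$, $0\le j<D$, where $s$ is such that $\E(\xi_1^2)=1$. Then the liminf in \eqref{cramer} is positive for $b=2/(D-1)$, so that $(W_m)$ holds for $m<2D$. With $D=3$, Theorem \ref{T1} applies to weights with six values. For $m>2D$, that is for $b>4/(m-2)$, the bound \eqref{exp} fails for these weights. We do not settle the case $m=2D$. The proof is given in Subsection \ref{Slast}.
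\end{remark}

\subsection{Comparison with the usual rates, and lower bounds}\label{Scomp}

For the non randomized sum $n^{-1/2}\sum_kd_k$, Heyde and Brown \cite{HB} bounded the Kolmogorov distance to the normal law by $C_pL_{p,n}^{1/(p+1)}$, and the exponent cannot be improved (Haeusler \cite{Ha}). When the variances are bounded, \eqref{HB} shows that random weights raise this exponent to $1$. The next proposition shows that our own bounds have the right order.

\begin{proposition}\label{P5}
Take spherical weights and $m\ge3$. There are positive constants $a_0,c,C$, depending only on $m$, such that, whenever $n^{-1/2}\le a\le a_0$, the relations \eqref{norm},
\[
\|\rho_n\|_m\le Ca\quad\text{and}\quad\E(\Delta_m(\theta))\ge c\,a^{m/2}
\]
hold for
\begin{enumerate}
\item some independent centered variables with $\lambda_n=a$;
\item if $m$ is even, some martingale differences with $\E(d_k^2)=1$, $\E|d_k|^m\le C$ and $\chi_3=0$.
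\end{enumerate}
\end{proposition}

Thus \eqref{exp} is attained for every $m$, and the rate $n^{-m/4}$ in \eqref{exprate} is attained for every even $m$. In item 2 with $m=4$ we have $\kappa_\theta=\Delta_4(\theta)$, so the first term in Theorem \ref{T1} is needed. In item 1 with $m=3$ we have $\kappa_\theta=\Delta_3(\theta)$ and $\delta_n(2,4)\ll a^2$, so the second term is needed too.

\subsection{Example}\label{Sex}

Let $(\varepsilon_k)_{k\ge1}$ be independent and symmetric, with $\varepsilon_k=0$ with probability $1/(k+1)$ and $\varepsilon_k^2=1+1/k$ otherwise. Let $(u_\ell)_{\ell\ge1}$ be positive and summable, and $s_k=u_1+\dots+u_k$. Define
\[
d_k=\eta_{k-1}\varepsilon_k\, ,\qquad \eta_0=1\, ,\qquad \eta_k=\Big(s_k^{-1}\sum_{\ell=1}^ku_\ell\,\varepsilon_{k+1-\ell}^2\Big)^{1/2}.
\]
Then $\E(d_k^2)=1$ and $|d_k|\le2$. For $u_\ell=(\ell+1)^{-\gamma}$ with $\gamma>2$ and spherical weights, it is shown in \cite{DMPV} that $\E(\kappa_\theta)=O((\log n)^2/n)$. We claim that, under $(W_5)$,
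\begin{equation}\label{arch}
\lim_{n\to\infty}n\,\E(\kappa_\theta)=\frac{c_0\,\E(\xi_1^4)}{12}\, ,\qquad c_0=\|\varphi H_3\|_\infty\approx0.5506\, .
\end{equation}
In this subsection the constants may also depend on $(u_\ell)$, and $n\ge2$.

The variables $z_j=\varepsilon_j^2-1$ are independent and centered, with $|z_j|\le1$ and $\E(z_j^2)=1/j$. Moreover
\[
d_k^2-1=\eta_{k-1}^2z_k+\sum_{j<k}\frac{u_{k-j}}{s_{k-1}}z_j\, .
\]
Hence $\sum_{k\le n}(\E(d_k^4)-1)\ll\log n$. Also, for real numbers $w_k$, the sum $\sum_kw_k(d_k^2-1)$ is a martingale transform of $(z_j)$ with coefficients $\ll\max_k|w_k|$. By Burkholder's inequality,
\[
\Big\|\sum_{k=1}^nw_k(d_k^2-1)\Big\|_4\ll\sqrt{\log n}\,\max_k|w_k|\, .
\]
In particular $\|\rho_n\|_4\ll n^{-1/2}$, and Theorem \ref{T3} gives $\E(\Delta_5(\theta))\ll n^{-5/4}$. Given $(|\varepsilon_k|)_k$, the $d_k$'s are independent and symmetric. Therefore $\chi_3=0$ and
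\begin{align*}
\chi_4(\theta)&=3{\rm Var}_{|\theta}\Big(\sum_k\theta_k^2d_k^2\Big)-2\sum_k\theta_k^4\,\E(d_k^4)\\
&=-2\sum_k\theta_k^4+O\big(\log n\,\max_k\theta_k^4\big)\, .
\end{align*}
Let $M_n=n\min(1,c_0|\chi_4(\theta)|/24)$, so that $|n\kappa_\theta-M_n|\le n\Delta_5(\theta)$. Since $\E(\max_k\xi_k^8)\ll n$, the law of large numbers shows that $M_n\to c_0\E(\xi_1^4)/12$ in probability. Since in addition $\PP(|\xi|^2<n/2)\ll n^{-2}$, the sequence $(M_n)$ is bounded in ${\mathbb L}^2$. This proves \eqref{arch}.

\section{Proofs}\label{Sproofs}

As in \cite{BCG18}, we express second moments with respect to the weights by means of an independent copy of the summands. As in \cite{DMP,DMPV}, the scalar product of the two copies is controlled by Burkholder's inequality. Two further ingredients are Lemma \ref{Lker}, which treats all orders and does not use rotation invariance, and a smoothing parameter which depends on the path of the martingale.

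Throughout, $m\ge3$ is fixed and $(W_m)$ holds. For $x\in\R^n$ let
\[
\rho(x)=\big||x|^2-1\big|+|x|_4^2\, .
\]
Thus $\rho_n=\rho(X)$, where $X=(d_1,\dots,d_n)/\sqrt n$. Since $|x|_4^2\ge|x|^2/\sqrt n$, we always have $\rho(x)\ge n^{-1/2}$. If $|x|^2\le3$, then $\rho(x)\le5$.

Burkholder's inequality \cite{Bu} states that $\E|\sum_kD_k|^q\le C_q\E(\sum_kD_k^2)^{q/2}$ for martingale differences $D_k$ and $q\ge2$. With Minkowski's inequality it gives, for $x\in\R^n$,
\begin{equation}\label{MZ}
\|\langle\xi,x\rangle\|_{2m}\ll|x|\qquad\text{and}\qquad\Big\|\sum_{k=1}^nx_k(\xi_k^2-1)\Big\|_m\ll|x|\, .
\end{equation}

\subsection{Preliminary results}

For $x,y\in\R^n$ and $u\in\R$, let
\[
g_x(u)=\exp\big(\ii u\langle\xi,x\rangle+u^2/2\big)\, ,\qquad \Pi_u(x,y)=\prod_{k=1}^n\big|f(u(x_k-y_k))\big|\, .
\]
Note that $g_x^{(\ell)}(0)=\ii^\ell H_\ell(\langle\xi,x\rangle)$.

\begin{lemma}\label{Lker}
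Let $|x|^2\le3$, $|y|^2\le3$, $u\ge0$ and $u\max_k|x_k-y_k|<1$. For $1\le\ell\le m$,
\[
\Big|\E\Big(g_x^{(\ell)}(u)\overline{g_y^{(\ell)}(u)}\Big)\Big|\ll(1+u)^{6\ell}\Big(|\langle x,y\rangle|^\ell+(\rho(x)\rho(y))^{\ell/2}\Big)\e^{u^2}\Pi_u(x,y)\, .
\]
\end{lemma}

\noindent{\bf Proof.} Since $\E(\xi_1^{2m})<\infty$, the expectation equals $\partial_s^\ell\partial_t^\ell K(u,u)$, where
\[
K(s,t)=\E\big(g_x(s)\overline{g_y(t)}\big)=\e^{(s^2+t^2)/2}\prod_{k=1}^nf(sx_k-ty_k)\, .
\]
On $[-1,1]$ we have $|f(v)-1|\le v^2/2\le1/2$. So $\psi(v)=\log f(v)+v^2/2$ is well defined and of class $C^{2m}$ there. Its derivatives of order $0,1,2,3$ vanish at $0$, whence
\[
|\psi^{(j)}(v)|\ll|v|^{\max(4-j,0)}\qquad(|v|\le1,\ j\le2m)\, .
\]
Near $(u,u)$ we have $K=\e^\Lambda$, with
\[
\Lambda(s,t)=st\langle x,y\rangle+\frac{s^2}2(1-|x|^2)+\frac{t^2}2(1-|y|^2)+\sum_{k=1}^n\psi(sx_k-ty_k)\, .
\]
Let $0\le j,j'\le\ell$ with $j+j'\ge1$, and let $h=\max(4-j-j',0)\le3$. As $j+j'+h\ge4$, H\"older's inequality shows that the derivative $\partial_s^j\partial_t^{j'}$ of the last sum at $(u,u)$ has modulus
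\[
\ll u^h\sum_k|x_k|^j|y_k|^{j'}|x_k-y_k|^h\le u^h|x|_4^j|y|_4^{j'}|x-y|_4^h\ll(1+u)^3\rho(x)^{j/2}\rho(y)^{j'/2}.
\]
The other three terms of $\Lambda$ are differentiated directly. Using $\rho(x),\rho(y)\le5$, we get
\begin{equation}\label{dL}
|\partial_s^j\partial_t^{j'}\Lambda(u,u)|\ll(1+u)^3\Big(\rho(x)^{j/2}\rho(y)^{j'/2}+|\langle x,y\rangle|\,\ind_{\{j\le1,\,j'\le1\}}\Big)\, .
\end{equation}

By the Fa\`a di Bruno formula, $K^{-1}\partial_s^\ell\partial_t^\ell K$ is a finite sum of products of at most $2\ell$ derivatives of $\Lambda$. In each product the orders in $s$ add up to $\ell$, and so do the orders in $t$. Insert \eqref{dL} and expand. Each factor $|\langle x,y\rangle|$ uses at most one derivative in each variable. So each resulting term is at most a constant times
\[
(1+u)^{6\ell}|\langle x,y\rangle|^r\rho(x)^{j/2}\rho(y)^{j'/2},\qquad 0\le r\le2\ell,\quad\max(\ell-r,0)\le j,j'\le\ell\, .
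\]
Recall that $|\langle x,y\rangle|\le3$. If $r\ge\ell$, this term is $\ll(1+u)^{6\ell}|\langle x,y\rangle|^\ell$. If $r<\ell$, it is $\ll(1+u)^{6\ell}|\langle x,y\rangle|^r(\rho(x)\rho(y))^{(\ell-r)/2}$, and Young's inequality applies. Finally $|K(u,u)|=\e^{u^2}\Pi_u(x,y)$. $\square$

\medskip

From now on, $\omega(t)$ denotes a nonnegative function of $t>0$ such that $(1+t)^A\omega(t)$ is bounded for every $A>0$. It depends only on $m$ and on the law of $\xi_1$, and may change from line to line. We also set
\[
r_t=\min\big(1/2,\,t^{-2/m}\big)\, .
\]

\begin{lemma}\label{Ldec}
Let $t>0$ and $0\le u\le t$. If $\rho(x)\le r_t$ and $\rho(y)\le r_t$, then
\[
\e^{u^2-t^2}\,\Pi_u(x,y)\le\omega(t)+\ind_{\{\langle x,y\rangle>1/4\}}\, .
\]
\end{lemma}

\noindent{\bf Proof.} If $|f(v)|=1$ for some $v\neq0$, then $|f|=1$ at all multiples of $v$, which \eqref{cramer} excludes. Also $1-|f(v)|\sim v^2/2$ as $v\to0$. Hence there is $c>0$ such that
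\[
|f(v)|\le\exp\big(-cv^2(1+|v|)^{-2-b}\big)\qquad\text{for all }v\in\R\, .
\]
We may assume that $\langle x,y\rangle\le1/4$. Since $|x|^2,|y|^2\ge1/2$, the vector $z=x-y$ satisfies $|z|^2\ge1/2$. It also satisfies $|z|_4^4\le16r_t^2$. So the coordinates with $|z_k|>8r_t$ contribute at most $1/4$ to $|z|^2$, and the other ones contribute at least $1/4$. For the latter, $1+u|z_k|\le9(1+t)^{1-2/m}$. Consequently, for some $c_1\in(0,1]$,
\[
\Pi_u(x,y)\le\exp\big(-c_1u^2(1+t)^{-\tau}\big)\, ,\qquad\tau=(2+b)(1-2/m)>0\, .
\]
As $c_1(1+t)^{-\tau}\le1$ and $u\le t$, it follows that $\e^{u^2-t^2}\Pi_u(x,y)\le\exp(-c_1t^2(1+t)^{-\tau})$. The condition $b<4/(m-2)$ means exactly that $\tau<2$. $\square$

\medskip

The next lemma is a one-sided smoothing inequality in the spirit of Prawitz \cite{Pr}. We write $\hat p(t)=\int\e^{\ii ty}p(y)dy$.

\begin{lemma}\label{Lsm}
There are a universal constant $C$ and bounded continuous functions $w_+,w_-$, vanishing outside $[-1,1]$, with the following property. Let $p$ be a bounded real function with $\int|yp(y)|dy<\infty$ and $\int p=1$. For $s,x\in\R$ and $T>0$, the numbers
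\[
I_\pm=\frac1{2\pi}\int_\R\e^{-\ii tx}\,w_\pm(t/T)\,\frac{\e^{\ii ts}-\hat p(t)}{-\ii t}\,dt
\]
are real, and
\[
I_--\frac{C\|p\|_\infty}T\le\ind_{\{s\le x\}}-\int_{-\infty}^xp(y)dy\le I_++\frac{C\|p\|_\infty}T\, .
\]
\end{lemma}

\noindent{\bf Proof.} Let $k$ be the probability density proportional to $(\sin(y/4)/y)^4$, and let $\Psi$ be its distribution function. The function $\hat k$ vanishes outside $[-1,1]$. Let $l$ be the convolution of $k$ with $(1+y^2)^{-1}$. It is integrable and $l(y)\ge c(1+y^2)^{-1}$. Hence $|\Psi-\ind_{[0,\infty)}|\le C_0l$ for some $C_0$. The functions $B_\pm=\Psi\pm C_0l$ satisfy
\[
B_-\le\ind_{[0,\infty)}\le B_+\, ,\qquad C:=\int(B_+-B_-)<\infty\, .
\]
Their derivatives are integrable, and $w_\pm=\widehat{B_\pm'}$ vanishes outside $[-1,1]$.

Let $\nu$ be the unit mass at $s$ minus the measure $p(y)dy$. Its distribution function $F_\nu$ is bounded and integrable, with $\widehat{F_\nu}(t)=(\e^{\ii ts}-\hat p(t))/(-\ii t)$. By Fourier inversion,
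\[
I_\pm=\int F_\nu(x-z)\,TB_\pm'(Tz)\,dz=\int B_\pm(T(x-y))\,\nu(dy)\, .
\]
Thus $I_+-F_\nu(x)$ and $F_\nu(x)-I_-$ are $\nu$-integrals of nonnegative functions whose Lebesgue integrals are at most $C/T$. Both are therefore at least $-C\|p\|_\infty/T$. $\square$

\medskip

For $v>0$, let $\Phi_v(x)=\Phi(x/\sqrt v)$ and $H_\ell(y;v)=v^{\ell/2}H_\ell(y/\sqrt v)$. Let $Y$ be a random vector of $\R^n$ independent of $\xi$. We denote by $F^Y$ the distribution function of $\langle\xi,Y\rangle$ given $\xi$. If $Y$ is in ${\mathbb L}^{m-1}$, we set
\[
c^Y_\ell(v)=\E_{|\xi}\big(H_\ell(\langle\xi,Y\rangle;v)\big)\, ,\qquad G^Y_v=\sum_{\ell=0}^{m-1}\frac{(-1)^\ell}{\ell!}\,c^Y_\ell(v)\,\Phi_v^{(\ell)}\, .
\]
The norm $\|\cdot\|_\infty$ always refers to the variable $x\in\R$.

\begin{lemma}\label{Lvar}
If $|v-1|\le1/2$, then $\displaystyle\|G^Y_v-G^Y_1\|_\infty\ll\sum_{\ell=0}^{m-1}|c^Y_\ell(1)|\,|v-1|^{(m-\ell)/2}$.
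\end{lemma}

\noindent{\bf Proof.} We drop the superscript. From $\sum_\ell H_\ell(y;v)z^\ell/\ell!=\e^{zy-vz^2/2}$ we get
\[
c_\ell'(v)=-\frac{\ell(\ell-1)}2c_{\ell-2}(v)\, ,\qquad|c_\ell(v)|\ll\sum_{0\le j\le\ell/2}|v-1|^j|c_{\ell-2j}(1)|\, .
\]
Since $\partial_v\Phi_v=\Phi_v''/2$, all but two terms cancel in $\partial_vG_v$:
\[
\partial_vG_v=\frac12\sum_{\ell=m-2}^{m-1}\frac{(-1)^\ell}{\ell!}\,c_\ell(v)\,\Phi_v^{(\ell+2)}\, .
\]
Integrating from $1$ to $v$ produces terms bounded by a constant times $|v-1|^{j+1}|c_{\ell-2j}(1)|$ with $\ell\ge m-2$. For these, $j+1\ge(m-(\ell-2j))/2$. $\square$

\subsection{The expansion for martingales with bounded quadratic variation}

\begin{proposition}\label{Pb}
Let $Y$ be a vector of martingale differences, independent of $\xi$, with $|Y|^2\le3$. Let $\delta=\E(\rho(Y)^{m/2})$. Then
\[
\E\|F^Y-G_1^Y\|_\infty\ll\delta\qquad\text{and}\qquad\|c^Y_\ell(1)\|_2\ll\delta^{\ell/m}\quad(0\le\ell<m)\, .
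\]
\end{proposition}

\noindent{\bf Proof.} Let $Y'$ be a copy of $Y$, independent of $(Y,\xi)$. Set $S=\langle\xi,Y\rangle$, $\Gamma=\langle Y,Y'\rangle$, $\rho=\rho(Y)$ and $\rho'=\rho(Y')$.

\smallskip
\noindent\textit{Step 1: the scalar product.} Given $Y'$, the variables $Y_kY_k'$ are martingale differences, and $\sum_kY_k^2Y_k'^2\le\rho\rho'$. Since $\rho\le5$, Burkholder's inequality gives, for every $q\ge m$,
\[
\E(|\Gamma|^q\,|\,Y')\le C_q\,\delta\,\rho'^{\,q/2}.
\]
With $q=m$ we get
\begin{equation}\label{G1}
\E\big(|\Gamma|^m+(\rho\rho')^{m/2}\big)\ll\delta^2.
\end{equation}
By Markov's inequality, $\PP(\Gamma>1/4,\,\rho'\le r_t)\le4^qC_q\delta^2r_t^{(q-m)/2}$ for every $q\ge m$. Hence
\begin{equation}\label{G2}
\PP(\Gamma>1/4,\ \rho'\le r_t)\le\delta^2\omega(t)\, .
\end{equation}
For $1\le\ell<m$, Lemma \ref{Lker} with $u=0$, Jensen's inequality and \eqref{G1} give
\[
\E\big(c_\ell^Y(1)^2\big)\ll\E\big(|\Gamma|^\ell+(\rho\rho')^{\ell/2}\big)\ll\delta^{2\ell/m}.
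\]
As $c_0^Y=1$, this proves the second assertion.

\smallskip
\noindent\textit{Step 2: Fourier transforms.} Let
\[
p_S(y)=\varphi(y)\sum_{\ell=0}^{m-1}\frac{H_\ell(S)H_\ell(y)}{\ell!}\, ,\qquad\text{so that}\qquad\hat p_S(t)=\e^{-t^2/2}\sum_{\ell=0}^{m-1}\frac{(\ii t)^\ell}{\ell!}H_\ell(S)\, ,
\]
and let $R(t)=\e^{\ii tS}-\hat p_S(t)$. We claim that, if $t>0$ and $W$ is a complex measurable function of $Y$ with $|W|\le\ind_{\{\rho\le r_t\}}$, then
\begin{equation}\label{claim}
\E\big|\E_{|\xi}(WR(t))\big|\le\delta\,t^m\omega(t)\, .
\end{equation}
Write $W=W_1+W_2$, where $W_1=W\ind_{\{t^2\rho\le1/9\}}$. A prime indicates that $Y$ is replaced by $Y'$. Taylor's formula for $g_Y$ gives
\[
\E_{|\xi}(W_1R(t))=\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}J(u)\,du\, ,\qquad J(u)=\e^{-t^2/2}\,\E_{|\xi}\big(W_1g_Y^{(m)}(u)\big)\, .
\]
We have
\[
\E|J(u)|^2=\e^{-t^2}\,\E\Big(W_1\overline{W_1'}\,g_Y^{(m)}(u)\overline{g_{Y'}^{(m)}(u)}\Big)\, .
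\]
If $W_1W_1'\ne0$, then $u|Y_k-Y_k'|\le t(\sqrt\rho+\sqrt{\rho'})\le2/3$ for all $k$. So we may integrate first with respect to $\xi$, and apply Lemmas \ref{Lker} and \ref{Ldec}:
\[
\E|J(u)|^2\ll(1+t)^{6m}\,\E\Big(\big(|\Gamma|^m+(\rho\rho')^{m/2}\big)\big(\omega(t)+\ind_{\{\Gamma>1/4,\,\rho'\le r_t\}}\big)\Big)\, .
\]
The variables $\Gamma,\rho,\rho'$ are bounded by $5$. By \eqref{G1} and \eqref{G2}, it follows that $\E|J(u)|^2\le\delta^2\omega(t)$ for $0\le u\le t$. This proves \eqref{claim} for $W_1$.

Next, $W_2=0$ unless $t^2>2/9$, and $\E|W_2|\le\PP(\rho>(3t)^{-2})\le(3t)^m\delta$. By Lemma \ref{Ldec} with $u=t$, and by \eqref{G2},
\[
\E\big|\E_{|\xi}(W_2\e^{\ii tS})\big|^2\le\E\big(|W_2W_2'|\,\Pi_t(Y,Y')\big)\le\big((\E|W_2|)^2+\delta^2\big)\omega(t)\, .
\]
By \eqref{MZ} we also have $\E|W_2\hat p_S(t)|\ll(1+t)^m\e^{-t^2/2}\E|W_2|$. Therefore $\E|\E_{|\xi}(W_2R(t))|\le\delta\,\omega(t)\ind_{\{t^2>2/9\}}$, and \eqref{claim} is proved.

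\smallskip
\noindent\textit{Step 3: smoothing.} We have
\[
F^Y(x)-G_1^Y(x)=\E_{|\xi}\Big(\ind_{\{S\le x\}}-\int_{-\infty}^xp_S(y)dy\Big)\, ,
\]
and $\|p_S\|_\infty+\int|p_S|\ll1+|S|^{m-1}$. On $\{\rho>1/2\}$, the modulus of the integrand is thus $\ll(1+|S|^{m-1})\rho^{m/2}$. On $\{\rho\le1/2\}$, we apply Lemma \ref{Lsm} with $s=S$, $p=p_S$ and the random parameter $T=\rho^{-m/2}$. We then take $\E_{|\xi}$ in the two inequalities of that lemma. Fubini's theorem applies, because $T\le n^{m/4}$ and $S$ is bounded for fixed $\xi$. We obtain
\[
\|F^Y-G_1^Y\|_\infty\ll\sum_\pm\int_\R\big|\E_{|\xi}(W_t^\pm R(t))\big|\frac{dt}{|t|}+\E_{|\xi}\big((1+|S|^{m-1})\rho^{m/2}\big)\, ,
\]
where $W_t^\pm=w_\pm(t\rho^{m/2})\ind_{\{\rho\le1/2\}}$. By \eqref{MZ}, the last term has mean $\ll\delta$. Since $w_\pm$ vanishes outside $[-1,1]$, we have $|W_t^\pm|\ll\ind_{\{\rho\le r_{|t|}\}}$. So \eqref{claim} applies, after complex conjugation if $t<0$. The integrals therefore have mean $\ll\delta\int_0^\infty t^{m-1}\omega(t)dt\ll\delta$. $\square$

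\subsection{Proof of Theorems \ref{T1} and \ref{T3}}

We reduce the general case to Proposition \ref{Pb} by a truncation which keeps the martingale property and leaves most paths unchanged.

\begin{lemma}\label{Ltr}
On an enlarged probability space, there is a vector $Y$ of martingale differences such that $(X,Y)$ is independent of $\xi$, and
\[
|Y|^2\le3\, ,\qquad\E(Y_k^2)\le\E(X_k^2)\ \text{ for all }k\, ,\qquad\PP(Y\ne X)\le3\,\E(\rho_n\ind_{\{\rho_n>1\}})\, .
\]
\end{lemma}

\noindent{\bf Proof.} Let $U_1,\dots,U_n$ be iid, uniform on $[0,1]$, and independent of $({\mathcal F}_n,\xi)$. Set
\[
a_k=\E_{k-1}(X_k\ind_{\{|X_k|>1\}})\, ,\qquad B_k=\Big\{U_k<\frac{|a_k|}{1+|a_k|}\Big\}\, ,
\]
\[
Z_k=X_k\ind_{\{|X_k|\le1\}}\ind_{B_k^c}+{\rm sign}(a_k)\ind_{B_k}\, ,\qquad Y_k=Z_k\ind_{\{\sum_{j<k}Z_j^2\le2\}}\, .
\]
Given ${\mathcal F}_{k-1}\vee\sigma(U_j,j<k)$, the two terms of $Z_k$ have means $-a_k/(1+|a_k|)$ and $a_k/(1+|a_k|)$. So $(Z_k)$ and $(Y_k)$ are martingale differences for the enlarged filtration. Since $|Z_k|\le1$, we have $|Y|^2\le3$. Moreover $\PP(B_k)\le\E|a_k|\le\E(X_k^2\ind_{\{|X_k|>1\}})$, which gives $\E(Y_k^2)\le\E(X_k^2)$.

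If $\rho_n\le1$, then $|X|^2\le2$ and $\max_k|X_k|\le1$. Hence $Y=X$ outside $\{\rho_n>1\}\cup\bigcup_kB_k$. Finally, as $|X|^2\le1+\rho_n$,
\[
\sum_k\PP(B_k)\le\E(|X|^2\ind_{\{\rho_n>1\}})\le2\,\E(\rho_n\ind_{\{\rho_n>1\}})\, .\qquad\square
\]

Let $Y$ be given by Lemma \ref{Ltr}, and let $\delta_*=\delta_n(2,m)$. For Theorem \ref{T1} we take $m=4$. Since $\delta_*\le\delta_n(m-1,m)$, both theorems are trivial if $\delta_*>1$. So we assume $\delta_*\le1$. From Lemma \ref{Ltr}, $\rho(Y)\le5$ and $|X|^2\le1+\rho_n$, we get
\begin{equation}\label{tr}
\E(\rho(Y)^{m/2})\ll\delta_*\, ,\qquad\E\big((1+|X|^p)\ind_{\{X\ne Y\}}\big)\ll\delta_n(p,m)\quad(2\le p\le m)\, .
\end{equation}

Let $V^2=\sum_k\xi_k^2\,\E(X_k^2)$ and $A=\{|V^2-1|\le1/2\}$. On $A$ we have $S_n(\theta)/V_n(\theta)=\langle\xi,X\rangle/V$. By \eqref{norm}, \eqref{MZ} and the convexity of the Euclidean norm,
\[
\|V^2-1\|_m\ll\Big(\sum_k\big(\E(X_k^2)\big)^2\Big)^{1/2}\le\E(|X|_4^2)\le\E(\rho_n)\le\delta_*^{2/m}+\delta_*\le2\delta_*^{2/m}\, .
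\]
Here we bounded $\E(\rho_n)$ by separating the events $\{\rho_n\le1\}$ and $\{\rho_n>1\}$. In particular $\PP(A^c)\ll\delta_*^2$. Lemma \ref{Lvar}, the Cauchy--Schwarz inequality, Proposition \ref{Pb} and \eqref{tr} yield
\[
\E\big(\ind_A\|G^Y_{V^2}-G_1^Y\|_\infty\big)\ll\sum_{\ell=0}^{m-1}\|c_\ell^Y(1)\|_2\,\|V^2-1\|_m^{(m-\ell)/2}\ll\delta_*\, .
\]
We also have $\|F^X-F^Y\|_\infty\le\PP(X\ne Y)\le3\delta_*$. Using Proposition \ref{Pb} once more, we arrive at
\begin{equation}\label{main}
\PP(A^c)+\E\big(\ind_A\|F^X-G^Y_{V^2}\|_\infty\big)\ll\delta_*\, .
\end{equation}

\subsection{End of the proof of Theorems \ref{T1} and \ref{T3}, and proof of Corollary \ref{C2}}

\noindent\textit{Theorem \ref{T1}.} Here $m=4$. On $A$ we have $\kappa_\theta=\|F^X-\Phi_{V^2}\|_\infty$ and, since $Y$ is centered,
\[
\|G^Y_{V^2}-\Phi_{V^2}\|_\infty\ll\sum_k\xi_k^2\big(\E(X_k^2)-\E(Y_k^2)\big)+\big|\E_{|\xi}(\langle\xi,Y\rangle^3)\big|\, .
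\]
The first term has mean $\E(|X|^2-|Y|^2)\le\E(|X|^2\ind_{\{X\ne Y\}})\ll\delta_*$, by \eqref{tr}. For the second one, let $a_{jk}=\E(Y_jY_k^2)$. A product of three $Y_k$'s has mean zero if its largest index occurs only once. In particular $a_{jk}=0$ for $j>k$, and (compare with \cite[(3.6)]{DMP})
\begin{align*}
\E_{|\xi}(\langle\xi,Y\rangle^3)&=\sum_ka_{kk}\xi_k^3+3\sum_{j<k}a_{jk}\xi_j\xi_k^2\\
&=\sum_ka_{kk}(\xi_k^3-3\xi_k)+3\sum_{j<k}a_{jk}\xi_j(\xi_k^2-1)+3\sum_j\xi_j\,\E\big(Y_j(|Y|^2-1)\big)\, .
\end{align*}
Each of the last three sums has orthogonal terms. The $Y_j$'s are orthogonal with $\E(Y_j^2)\le\lambda_n$, so Bessel's inequality gives $\sum_j(\E(Y_jQ))^2\le\lambda_n\E(Q^2)$ for any $Q\in{\mathbb L}^2$. Taking $Q=Y_k^2$ and $Q=|Y|^2-1$, we obtain
\begin{align*}
\big\|\E_{|\xi}(\langle\xi,Y\rangle^3)\big\|_2^2&\ll\lambda_n\Big(\sum_k\E(Y_k^4)+\E\big((|Y|^2-1)^2\big)\Big)\\
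&\le\lambda_n\E(\rho(Y)^2)\ll\lambda_n\delta_*\, .
\end{align*}
Together with \eqref{main}, this proves Theorem \ref{T1}. $\square$

\medskip
\noindent\textit{Theorem \ref{T3}.} On $A$ we have $c_1^X(V^2)=c_2^X(V^2)=0$ and $G^X_{V^2}(Vx)=\Phi_{m,\theta}(x)$. Hence $\Delta_m(\theta)\le\|F^X-G^X_{V^2}\|_\infty$ on $A$. Moreover,
\[
\ind_A\|G^X_{V^2}-G^Y_{V^2}\|_\infty\ll\E_{|\xi}\Big(\big(1+|\langle\xi,X\rangle|^{m-1}+|\langle\xi,Y\rangle|^{m-1}\big)\ind_{\{X\ne Y\}}\Big)\, .
\]
By \eqref{MZ} and \eqref{tr}, the right-hand side has mean $\ll\delta_n(m-1,m)$. With \eqref{main}, this proves \eqref{exp}. To get \eqref{exprate}, use $\delta_n(m-1,m)\le\E(\rho_n^{m/2})$ and Jensen's inequality $(n^{-1}\sum_kd_k^4)^{m/4}\le n^{-1}\sum_k|d_k|^m$. $\square$

\medskip
\noindent\textit{Corollary \ref{C2}.} First, $\delta_n(2,4)\le\E(\rho_n^2)\le2(\alpha_n+\sigma_4^2(n))/n$. Next,
\[
\rho_n\le|X|_4^2+\frac1n\Big|\sum_k\big(d_k^2-\E_{k-1}(d_k^2)\big)\Big|+\frac1n\sum_k\big|\E_{k-1}(d_k^2)-\E(d_k^2)\big|\, .
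\]
The first two terms have second moments at most $\alpha_n/n$, and the third has mean $\gamma_n/n$. The function $h(x)=\min(x,x^2)$ satisfies $h(x+y+z)\le9(h(x)+h(y)+h(z))$ for $x,y,z\ge0$. So $\delta_n(2,4)\ll(\alpha_n+\gamma_n)/n$. Since $\alpha_n\ge1$ by \eqref{norm}, we also have $\lambda_n\le\alpha_n/n$, and \eqref{new} follows.

For \eqref{HB}, note that $\rho_n\ge n^{-1/2}$ gives $\delta_n(2,4)\ge1/n$. Hence $\lambda_n\le B\delta_n(2,4)$, where $B\ge1$. Finally $\delta_n(2,4)\le\E(\rho_n^{p/2})\le2L_{p,n}$, because $|X|_4^p\le\sum_k|X_k|^p$ for $p\le4$. $\square$

\subsection{Proof of Remark \ref{R4} and of Proposition \ref{P5}}\label{Slast}

\noindent\textit{Remark \ref{R4}.} We use the following theorem of Perron (see \cite[Chapter V]{Ca}). If $1,x_1,\dots,x_{D-1}$ is a basis over ${\mathbb Q}$ of a real number field, there is $c>0$ such that $\max_j{\rm dist}(qx_j,{\mathbb Z})\ge cq^{-1/(D-1)}$ for all integers $q\ge1$.

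Take $x_j=2^{j/D}$ for $0\le j<D$. For a real $y\ge1$, let $\mu=\max_{0\le j<D}{\rm dist}(yx_j,{\mathbb Z})$, and let $q$ be an integer nearest to $y$. Then ${\rm dist}(qx_j,{\mathbb Z})\le3\mu$ for all $j$, so that $3\mu\ge c(2y)^{-1/(D-1)}$. Consequently
\[
1-|f(\pi y/s)|\ge\frac1D\sum_{j=0}^{D-1}\big(1-|\cos(\pi yx_j)|\big)\ge c'\mu^2\ge c''y^{-2/(D-1)}\, ,
\]
which is the first assertion.

Now let the $d_k$'s be iid symmetric signs, so that $\rho_n=n^{-1/2}$. Given $\xi$, we have $\sum_k\xi_kd_k=s\sum_jx_jA_j$, where $A_0,\dots,A_{D-1}$ are independent sums of at most $n$ symmetric signs. This law has an atom of mass at least $cn^{-D/2}$. As $\Phi_{m,\theta}$ is continuous, $\Delta_m(\theta)\ge cn^{-D/2}/2$. This is not $O(n^{-m/4})$ when $m>2D$. $\square$

\medskip
\noindent\textit{Proposition \ref{P5}.} For $R\ge1$, let $\zeta_R$ be the centered variable with values $R$ and $-1/R$. It has variance one, and $\PP(\zeta_R=R)=1/(1+R^2)$. Let $N_1,N_2,\dots$ be iid standard Gaussian, independent of $\zeta_R$. Let $n^{-1/2}\le a\le1/2$.

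For item 1, fix $R$ such that $\E(H_m(\zeta_R))\ne0$. This is possible because $\E(H_m(\zeta_R))\sim R^{m-2}$ as $R\to\infty$. Let
\[
d_1=\sqrt{na}\,\zeta_R\, ,\qquad d_k=\sqrt{n(1-a)/(n-1)}\,N_k\quad(k\ge2)\, .
\]
Then $\lambda_n=a$. Given $\xi$, the variable $S_n(\theta)/V_n(\theta)$ has the law of $w\zeta_R+\sqrt{1-w^2}N_1$, where $w=\sqrt a\,\xi_1/V$. Hence $\chi_m(\theta)=w^m\E(H_m(\zeta_R))$. Since $\PP(|\xi_1|\ge1/2)>0.6$ and $\PP(V>2)\le1/4$, we have $|w|\ge\sqrt a/4$ with probability at least $1/3$.

For item 2, let $d_k=\sqrt{1+a\zeta_2}\,N_k$ and ${\mathcal F}_k=\sigma(\zeta_2,N_1,\dots,N_k)$. Given $\theta$, the sum $S_n(\theta)$ has the law of $d_1$. So $\chi_3=0$ and, for even $m\ge4$,
\[
\chi_m(\theta)=(m-1)!!\,a^{m/2}\,\E(\zeta_2^{m/2})\, ,\qquad\text{where }\E(\zeta_2^{m/2})>0\, .
\]

In both cases, \eqref{MZ} applied to $(N_k)$ and the boundedness of $\zeta_R$ give $\|\rho_n\|_m\ll a+n^{-1/2}\le2a$. By Theorem \ref{T3}, $\E(\Delta_{m+1}(\theta))\ll a^{(m+1)/2}$. Then \eqref{tri} with $\ell=m$ yields $\E(\Delta_m(\theta))\ge c_1a^{m/2}-C_1a^{(m+1)/2}$, with positive constants depending only on $m$. It remains to take $a_0$ small enough. $\square$

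\end{document}
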